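# A Sharp PAC-Bayesian Margin Bound for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

Abstract—**We determine, including the leading constant, how the generalisation error of consistent linear classifiers depends on the normalised margin in the regime between the VC bound and the dimension-free margin bound. For $m$ examples in $n$ dimensions and margin $\Gamma$, put $K=\Gamma^{-1}\min\{1,\sqrt{2\ln(em/n)/n}\}$. We prove an explicit bound, valid for all data distributions and simultaneously for all margins, with leading term $(n-2)\ln K/(2m)$. A matching lower bound shows that, at fixed confidence, this is the worst-case error up to a factor $1+o(1)$ whenever $n\ge3$, $K\to\infty$ and $\ln K=o(\ln(m/n))$. In this regime the result improves the bound of Herbrich and Graepel by a factor of at least eight, the covering bound by a factor of at least two, and the VC and dimension-free bounds by unbounded factors. In high dimensions all four gains can be unbounded at once. The proof measures volumes after weight space has been transformed by the gradient of a data-dependent convex function.**

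Index Terms—**Computational Learning Theory, Generalisation Error Bound, Linear Classifiers, Margin, PAC-Bayesian Framework, Spherical Codes, Volume Ratios**

## I. Introduction

Two quantities are classically used to certify that a linear classifier which fits the training sample will generalise. One is the dimension of feature space, which enters through the VC bound [1], [2]. Kontorovich and Larsen [3] showed that this bound has the right order in three or more dimensions if nothing is known about the margin. The other is the margin, which yields dimension-free bounds [4]. These were sharpened by PAC-Bayesian methods [5], [6], [7] and by Grønlund et al. [8]. Larsen and Schalburg [9] finally obtained the right order for the case that nothing is known about the dimension.

If both quantities are known, neither bound need be tight. Herbrich and Graepel [10] inscribed a ball in version space and obtained a bound that is linear in the dimension and only logarithmic in the inverse margin. A covering argument improves their leading term to $n\ln(1/\Gamma)/m$. This value looks like a natural limit, since specifying a unit vector to accuracy $\Gamma$ takes about $n\ln(1/\Gamma)$ nats.

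We show that the true leading term is smaller in two respects. The coefficient $n$ is replaced by $(n-2)/2$, and the margin is measured against the scale $\sqrt{2\ln(em/n)/n}$ whenever that scale is below one. We also show that the resulting expression is optimal. Like [10], we study guarantees for *every* consistent classifier. For the particular classifier returned by the support vector machine, bounds without logarithmic factors are known [11], [12].

Several ingredients come from other fields. Halved exponents are familiar from the approximation of convex bodies by polytopes, due to Dudley [13] and to Bronshtein and Ivanov [14] (see [15] for high dimensions). Our change of coordinates is a form of Minty's parametrisation [16]. Jacobians of perturbed first-order conditions appear in density formulae for minimum contrast estimators [17] and in objective perturbation [18]. Data-dependent priors are studied in general in [19]. To our knowledge, these ideas have not previously been combined into a margin bound, and the optimal constant was not known.

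Section II recalls the known bounds. Section III develops the analysis, and Section IV contains the main theorem. Section V proves the lower bounds. Four auxiliary lemmata are proved in the appendix.

Vectors are set in bold, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbf P$, $\mathbf E$ and $\mathbf I$ for probability, expectation and indicator, $\mathrm{Id}$ for the identity matrix, and $s_+$ for $\max\{s,0\}$. The unit ball of $\mathbb R^n$ has volume $\omega_n$, so that $\omega_0=1$ and $\omega_n/\omega_{n-2}=2\pi/n$.

## II. PAC Margin Bounds

The training sample $\boldsymbol z=((\mathbf x_i,y_i))_{i\le m}$ is drawn i.i.d. from an arbitrary measure $\mathbf P_{\mathsf Z}$ on $(\mathbb R^n\setminus\{\mathbf 0\})\times\{-1,+1\}$. A classifier is a point $\mathbf w$ of the unit sphere $\mathcal W\subset\mathbb R^n$. With $\boldsymbol\xi:=y\mathbf x/\|\mathbf x\|$, its generalisation error and normalised margin are

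$$R[\mathbf w]:=\mathbf P(\operatorname{sign}\langle\mathbf w,\mathbf x\rangle\ne y)\le\mathbf P(\langle\mathbf w,\boldsymbol\xi\rangle\le0),\qquad \Gamma_{\boldsymbol z}(\mathbf w):=\min_{i\le m}\langle\mathbf w,\boldsymbol\xi_i\rangle .$$

The next two theorems are quoted for comparison only.

**Theorem 1** ([10, Theorem 6]). *With probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ with $\Gamma=\Gamma_{\boldsymbol z}(\mathbf w)>0$ satisfies*

$$R[\mathbf w]\le\frac2m\left((\min\{m,n\}+1)\ln\frac1{1-\sqrt{1-\Gamma^2}}+\ln\frac{(me)^2}\delta\right).\tag{1}$$

**Theorem 2** ([2], [9]). *There is an absolute constant $c$ such that, for $m>n$ and with probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ with $\Gamma=\Gamma_{\boldsymbol z}(\mathbf w)>0$ satisfies*

$$R[\mathbf w]\le\frac cm\left(n\ln\frac{em}n+\ln\frac e\delta\right)\tag{2}$$

*and, if $\Gamma>m^{-1/2}$, also*

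$$R[\mathbf w]\le\frac cm\left(\frac{\ln(e\Gamma^2m)}{\Gamma^2}+\ln\frac e\delta\right).\tag{3}$$

For a margin $\Gamma$ fixed in advance, a union bound over a $\Gamma/2$-net of $\mathcal W$ gives the folklore covering bound

$$R[\mathbf w]\le\frac1m\left(n\ln\Big(1+\frac4\Gamma\Big)+\ln\frac1\delta\right).\tag{4}$$

All four expressions are upper estimates of the same quantity.

**Definition 3.** The *worst-case error* $\varepsilon^*(m,n,\Gamma,\delta)$ is the infimum of all $\varepsilon$ with the following property. For every $\mathbf P_{\mathsf Z}$, with probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ with $\Gamma_{\boldsymbol z}(\mathbf w)\ge\Gamma$ has $R[\mathbf w]\le\varepsilon$.

Unless stated otherwise we assume $m>n\ge2$. We put

$$L:=\ln\frac{em}n,\qquad \sigma:=\min\Big\{1,\sqrt{2L/n}\Big\},\qquad K_{\boldsymbol z}(\mathbf w):=\max\Big\{1,\frac{\sigma}{\Gamma_{\boldsymbol z}(\mathbf w)}\Big\},\tag{5}$$

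and note that $\sigma^2\ge2/n$.

## III. PAC-Bayesian Analysis

We shall define a random variable, the *evidence*, whose expectation is small and which is large whenever some classifier combines a good margin with a large error. Fix a scale $\kappa\ge1$ and a confidence level $\eta\in(0,1]$, and let

$$\gamma:=\frac\sigma\kappa,\qquad \Lambda:=5+\ln\kappa+\frac1n\ln\frac1\eta,\qquad N:=2n\Lambda\ge10n,\qquad a:=N\sigma\gamma .\tag{6}$$

Weight vectors $\mathbf v\in\mathbb R^n$ are not normalised in this section.

We use a smooth likelihood $p$, equal to $0$ for $s\le0$, to $\sin^2s$ on $[0,\pi/2]$, and to $1$ for $s\ge\pi/2$. On $(0,\infty)$ the function $h:=-\ln p$ is non-negative and convex. It has a locally Lipschitz derivative and tends to infinity at $0$. With the convention $h''(\pi/2)=0$,

$$p(s)h''(s)=2\,\mathbf I_{s<\pi/2}\qquad(s>0).\tag{7}$$

Let $\psi(s):=\min\{\pi/2,(\pi/2-s)_+\}$ and $g(s):=\int_s^\infty\psi(t)\,dt$. Then $g$ is non-negative and convex, and $g'=-\psi$. Define

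$$\widetilde R(\mathbf v):=1-\mathbf E\,p(\langle\mathbf v,\boldsymbol\xi\rangle),\qquad G(\mathbf v):=m\,\mathbf E\,g(\langle\mathbf v,\boldsymbol\xi\rangle).$$

On version space $V:=\{\mathbf v:\langle\mathbf v,\boldsymbol\xi_i\rangle>0\text{ for all }i\}$ define also

$$H(\mathbf v):=\sum_{i=1}^m h(\langle\mathbf v,\boldsymbol\xi_i\rangle),\qquad F(\mathbf v):=\frac a2\|\mathbf v\|^2+G(\mathbf v)+H(\mathbf v).$$

The gradients $\nabla G$ and $\nabla H$ are locally Lipschitz. Almost everywhere their derivatives are

$$\mathbf A(\mathbf v):=m\,\mathbf E\big[\mathbf I_{0<\langle\mathbf v,\boldsymbol\xi\rangle<\pi/2}\,\boldsymbol\xi\boldsymbol\xi^{\top}\big],\qquad \mathbf B(\mathbf v):=\sum_{i=1}^m h''(\langle\mathbf v,\boldsymbol\xi_i\rangle)\,\boldsymbol\xi_i\boldsymbol\xi_i^{\top}.$$

For $G$ this follows by dominated convergence, because Fubini's theorem gives $\mathbf P(\langle\mathbf v,\boldsymbol\xi\rangle\in\{0,\pi/2\})=0$ for almost every $\mathbf v$.

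Consider the compact set

$$\Omega:=\Big\{\mathbf v:\ a\|\mathbf v\|\le(3.5+3/n)N\sigma,\quad m\,\mathbf E\,\psi(\langle\mathbf v,\boldsymbol\xi\rangle)\le N-n\Big\},\tag{8}$$

which does not depend on the sample. The evidence is

$$\mathcal E(\boldsymbol z):=\int_{V\cap\Omega}e^{(m-n)\widetilde R(\mathbf v)-H(\mathbf v)}\det\big(a\,\mathrm{Id}+\mathbf A(\mathbf v)+\mathbf B(\mathbf v)\big)\,d\mathbf v.\tag{9}$$

The determinant is the Jacobian of $\nabla F$, so our "prior" is uniform in the coordinate $\mathbf u=\nabla F(\mathbf v)$. We use the change of variables formula for injective locally Lipschitz maps [20, Section 3.3]. Although this prior depends on the sample, the mean of the evidence can be controlled.

**Lemma 4.** $\ \mathbf E\,\mathcal E(\boldsymbol z)\le\sqrt e\,\omega_n(6.5N\sigma)^n$.

*Proof:* Fix $\mathbf v\in\Omega$ and write $\widetilde R$, $\mathbf A$, $\mathbf B$ for the values at $\mathbf v$. Note that $\mathbf I_{\mathbf v\in V}e^{-H(\mathbf v)}=\prod_ip(\langle\mathbf v,\boldsymbol\xi_i\rangle)$. If $\widetilde R=1$, this product vanishes almost surely.

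Otherwise let $\mathbf Q$ have density $p(\langle\mathbf v,\cdot\rangle)/(1-\widetilde R)$ with respect to the law of $\boldsymbol\xi$. Under $\mathbf Q^m$, the matrix $\mathbf B$ is a sum of i.i.d. positive semidefinite matrices of rank at most one. By (7) its mean is $2\mathbf A/(1-\widetilde R)$. By Lemma 12, the expected integrand of (9) is therefore

$$\begin{aligned}
e^{(m-n)\widetilde R}(1-\widetilde R)^m\,\mathbf E_{\mathbf Q^m}\det(a\,\mathrm{Id}+\mathbf A+\mathbf B)
&\le e^{(m-n)\widetilde R}(1-\widetilde R)^m\det\Big(a\,\mathrm{Id}+\mathbf A+\frac{2\mathbf A}{1-\widetilde R}\Big)\\
&\le e^{(m-n)\widetilde R}(1-\widetilde R)^{m-n}\det(a\,\mathrm{Id}+3\mathbf A)\\
&\le\det(a\,\mathrm{Id}+3\mathbf A).
\end{aligned}$$

The last expression is the Jacobian of $\mathbf v\mapsto a\mathbf v+3\nabla G(\mathbf v)$. This map is injective because $G$ is convex. By Tonelli's theorem, $\mathbf E\,\mathcal E(\boldsymbol z)$ is thus at most the volume of the image of $\Omega$, which is bounded in Lemma 13. ∎

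Next we show that a single quantity controls everything that is lost in moving away from a vector of large margin.

**Lemma 5.** *Let $\langle\mathbf v_0,\boldsymbol\xi_i\rangle\ge\pi/2$ for all $i$, let $\mathbf v\in V$, and put*

$$D:=\langle\nabla(G+H)(\mathbf v)-\nabla(G+H)(\mathbf v_0),\mathbf v-\mathbf v_0\rangle .$$

*Then $D\ge0$ and*

$$(m-n)\widetilde R(\mathbf v)-H(\mathbf v)\ge(m-n)\,\mathbf P(\langle\mathbf v_0,\boldsymbol\xi\rangle\le0)-D,\tag{10}$$

$$m\,\mathbf E\,\psi(\langle\mathbf v,\boldsymbol\xi\rangle)\le\frac\pi2\,m\,\mathbf P(\langle\mathbf v_0,\boldsymbol\xi\rangle<2)+3D.\tag{11}$$

*Proof:* Split $D=D_G+D_H$ into the contributions of $G$ and $H$. Both are non-negative by convexity. Since $H$ and $\nabla H$ vanish at $\mathbf v_0$, convexity also gives $H(\mathbf v)\le D_H$. With $s=\langle\mathbf v,\boldsymbol\xi\rangle$ and $s_0=\langle\mathbf v_0,\boldsymbol\xi\rangle$,

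$$D_G=m\,\mathbf E\big[(\psi(s_0)-\psi(s))(s-s_0)\big],$$

and the integrand is non-negative.

If $s_0\le0$, the integrand is at least $\min\{s_+,\pi/2\}^2\ge p(s)$. Hence

$$\widetilde R(\mathbf v)\ge\mathbf E[(1-p(s))\mathbf I_{s_0\le0}]\ge\mathbf P(s_0\le0)-D_G/m,$$

and (10) follows.

If $s_0\ge2$, the integrand equals $\psi(s)(s_0-s)\ge(2-\pi/2)\psi(s)\ge\psi(s)/3$. On the event $s_0<2$ we use $\psi\le\pi/2$. This proves (11). ∎

The following lemma takes the place of the inscribed ball of [10]. In the coordinate $\mathbf u$, a classifier is represented by a set that is round in $n-2$ directions and elongated in two. One elongation comes from rescaling the classifier, the other from the training example at which the margin is attained.

**Lemma 6.** *Let $\mathbf w\in\mathcal W$ and $\Gamma=\Gamma_{\boldsymbol z}(\mathbf w)$ satisfy $\Gamma\ge\gamma$, $\Gamma^2\le n\sigma\gamma$ and*

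$$m\,\mathbf P\big(\langle3\mathbf w/\Gamma,\boldsymbol\xi\rangle<2\big)\le1.2\,n(\Lambda-2).\tag{12}$$

*Then*

$$\mathcal E(\boldsymbol z)\ge\frac{3a}{5n\Gamma}\,\omega_{n-2}(2an)^{(n-2)/2}\exp\Big((m-n)R[\mathbf w]-\frac n2-1\Big).$$

*Proof:* The open convex set $V$ contains $\mathbf w$. For each $\mathbf u\in\mathbb R^n$, the function $F-\langle\mathbf u,\cdot\rangle$ is strictly convex and tends to infinity both at infinity and at the boundary of $V$. It therefore has exactly one critical point $\mathbf v(\mathbf u)$. Thus $\nabla F:V\to\mathbb R^n$ is a bijection, and

$$\mathcal E(\boldsymbol z)=\int_{\{\mathbf u:\,\mathbf v(\mathbf u)\in\Omega\}}e^{(m-n)\widetilde R(\mathbf v(\mathbf u))-H(\mathbf v(\mathbf u))}\,d\mathbf u.\tag{13}$$

*The set.* Let $\boldsymbol\xi_*$ be a training point with $\langle\mathbf w,\boldsymbol\xi_*\rangle=\Gamma$. Write $\boldsymbol\xi_*=\Gamma\mathbf w+\sqrt{1-\Gamma^2}\,\boldsymbol\zeta$ with a unit vector $\boldsymbol\zeta\perp\mathbf w$. Then $\|\boldsymbol\xi_*-\boldsymbol\zeta\|^2=2-2\sqrt{1-\Gamma^2}\le2\Gamma^2$. Put $\mathbf v_\lambda:=3\lambda\mathbf w/\Gamma$, $\mathbf u_\lambda:=\nabla F(\mathbf v_\lambda)$ and

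$$U:=\Big\{\mathbf u_\lambda-\tau\boldsymbol\zeta+\mathbf r:\ 1\le\lambda\le1+\tfrac1n,\ \ 0\le\tau\le\tfrac15,\ \ \mathbf r\perp\mathbf w,\boldsymbol\zeta,\ \ \|\mathbf r\|^2\le2an\Big\}.$$

The function $\lambda\mapsto\langle\mathbf w,\mathbf u_\lambda\rangle$ is continuous. Because $G+H$ is convex, it increases by at least $3a/(n\Gamma)$ over the range of $\lambda$. Slicing the compact set $U$ orthogonally to $\mathbf w$ gives

$$\operatorname{vol}(U)\ge\frac{3a}{n\Gamma}\cdot\frac15\cdot\omega_{n-2}(2an)^{(n-2)/2}.\tag{14}$$

*The integrand.* Take $\mathbf u=\mathbf u_\lambda-\tau\boldsymbol\zeta+\mathbf r\in U$. Let $\mathbf v=\mathbf v(\mathbf u)$ and $\mathbf d=\mathbf v-\mathbf v_\lambda$, and let $D$ be as in Lemma 5 with $\mathbf v_0=\mathbf v_\lambda$. Then

$$\langle\mathbf u-\mathbf u_\lambda,\mathbf d\rangle=a\|\mathbf d\|^2+D.\tag{15}$$

Write $\mathbf u-\mathbf u_\lambda=-\tau\boldsymbol\xi_*+\mathbf r'$, where $\mathbf r'=\tau(\boldsymbol\xi_*-\boldsymbol\zeta)+\mathbf r$ satisfies $\|\mathbf r'\|^2\le2\Gamma^2/25+2an$. Since $\mathbf v\in V$,

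$$-\langle\boldsymbol\xi_*,\mathbf d\rangle=3\lambda-\langle\boldsymbol\xi_*,\mathbf v\rangle\le3\lambda\le4.5 .$$

Also $\langle\mathbf r',\mathbf d\rangle-a\|\mathbf d\|^2\le\|\mathbf r'\|^2/(4a)$ and $\Gamma^2\le n\sigma\gamma\le a/10$. Consequently

$$D\le0.9+\frac{\Gamma^2}{50a}+\frac n2\le\frac n2+1\le n .$$

By (10), the integrand of (13) at $\mathbf u$ is at least $\exp((m-n)R[\mathbf w]-n/2-1)$.

*Membership of $\Omega$.* From $\gamma\le\sigma$, $N\ge10n$ and $\sigma^2\ge2/n$ we get $2an\le(N\sigma)^2/5$ and $1/25\le(N\sigma)^2/20$. Hence (15) gives

$$a\|\mathbf d\|\le\|\mathbf u-\mathbf u_\lambda\|\le\sqrt{2an+1/25}\le N\sigma/2 .$$

Since $\Gamma\ge\gamma$, we have $a\|\mathbf v_\lambda\|\le(3+3/n)N\sigma$, so the first condition in (8) holds. Since $\lambda\ge1$, the bound (12) also holds for $\mathbf v_\lambda$ in place of $\mathbf v_1$. Then (11) yields

$$m\,\mathbf E\,\psi(\langle\mathbf v,\boldsymbol\xi\rangle)\le2n(\Lambda-2)+3n=N-n .$$

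Thus $\mathbf v(\mathbf u)\in\Omega$ for all $\mathbf u\in U$. Restricting (13) to $U$ and using (14) completes the proof. ∎

## IV. A Sharp PAC-Bayesian Margin Bound

The main result follows by comparing the two estimates of the evidence.

**Theorem 7.** *Let $m>n\ge2$ and $\delta\in(0,1]$. For every probability measure $\mathbf P_{\mathsf Z}$, with probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ with $\Gamma_{\boldsymbol z}(\mathbf w)>0$ satisfies*

$$R[\mathbf w]\le\frac1{m-n}\left(\frac{n-2}2\ln K+\frac n2\ln\Big(115\Big(5+\ln K+\frac\Delta n\Big)\Big)+\Delta\right),\tag{16}$$

*where $K=K_{\boldsymbol z}(\mathbf w)$ is given by (5) and $\Delta:=\ln\big(310\,n^3\ln^2(eK)/\delta\big)$.*

*Proof:* First fix $\kappa$ and $\eta$. By Markov's inequality and Lemmata 4 and 11, two statements hold together with probability at least $1-2\eta$:

- $\mathcal E(\boldsymbol z)\le\sqrt e\,\omega_n(6.5N\sigma)^n/\eta$;
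- inequality (12) is true for every $\mathbf w\in\mathcal W$ with $\Gamma=\Gamma_{\boldsymbol z}(\mathbf w)\ge\gamma$.

On this event Lemma 6 applies to every $\mathbf w$ with $\Gamma\ge\gamma$ and $\Gamma^2\le n\sigma\gamma$. It gives

$$e^{(m-n)R[\mathbf w]}\le\frac{20\pi e^{3/2}}3\cdot\frac{n\Gamma}\eta\left(\frac{e\,(6.5N\sigma)^2}{2an}\right)^{n/2}\le\frac{94\,n\Gamma}\eta\,(115\,\kappa\Lambda)^{n/2},\tag{17}$$

where we used $(N\sigma)^2/(2an)=\kappa\Lambda$.

Apply this with $\kappa_j=e^{j/n}$ and $\eta_j=\delta/(2j(j+1))$ for all $j\ge1$. The failure probabilities sum to at most $\delta$. Given $\mathbf w$, choose $j=\lfloor n\ln K\rfloor+1$, so that $K<\kappa_j\le e^{1/n}K$.

We check the two conditions on $\Gamma$. First, $\gamma=\sigma/\kappa_j\le\sigma/K\le\Gamma$. Second, $n\sigma\gamma\ge n\sigma^2/(\sqrt e K)$. If $\Gamma\le\sigma$, the right-hand side equals $n\sigma\Gamma/\sqrt e\ge\Gamma^2$. Otherwise $K=1$, and it is at least $2/\sqrt e\ge\Gamma^2$. Hence (17) applies.

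Finally we have

$$\Gamma\le\frac1K,\qquad\kappa_j^{n/2}\le\sqrt e\,K^{n/2},\qquad\frac1{\eta_j}\le\frac{2n^2\ln^2(eK)}\delta .$$

In particular $\Lambda\le5+\ln K+\frac1n\ln(e/\eta_j)\le5+\ln K+\Delta/n$. Since $188\sqrt e<310$, taking logarithms in (17) gives (16). ∎

As a numerical illustration, take $n=1000$, $m=10^5$ and $\Gamma=\delta=0.05$. Then (1), (4) and (16) evaluate to about $0.134$, $0.044$ and $0.037$. The constants in the lower-order terms have not been optimised, and for margins close to one (16) can exceed (1).

That range has an elementary treatment in every dimension. If $\Gamma_{\boldsymbol z}(\mathbf w)>\sqrt3/2$, then every $\boldsymbol\xi_i$ is at an angle of less than $60^\circ$ from $\boldsymbol\xi_1$, while every misclassified $\boldsymbol\xi$ is at an angle of more than $60^\circ$ from it. Conditioning on $\boldsymbol\xi_1$ shows that, with probability at least $1-\delta$, all such $\mathbf w$ have $R[\mathbf w]\le\ln(1/\delta)/(m-1)$. For $m\ge2$ this is smaller than (1). It also covers the case $m\le n$ excluded from Theorem 7, since there (1) is non-trivial only for $\Gamma>0.91$.

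## V. Tightness of the Bound

Both constructions below are noise-free: a teacher $\mathbf w^*$ has normalised margin at least $\Gamma$ on the whole support. All labels are $+1$. Replacing $(\mathbf x,y)$ by $(-\mathbf x,-y)$ with probability one half would balance the classes without affecting the argument.

### A. The Leading Term

We place point sets in orthogonal blocks and let the classifier cut off one unseen point per block. Kontorovich and Larsen [3] use this scheme with circles, following [21]. Here the blocks carry spherical codes, and their dimension is tuned to the margin.

**Theorem 8.** *Let $m>n\ge3$, $K=\sigma/\Gamma$ and $\ell=\ln K$, and suppose that $1\le\ell\le L/4$. There is a noise-free $\mathbf P_{\mathsf Z}$ under which, with probability at least $1/2$, some $\mathbf w\in\mathcal W$ has $\Gamma_{\boldsymbol z}(\mathbf w)\ge\Gamma$ and*

$$R[\mathbf w]\ge\frac{n-2}{2m}\Big(\ell-3\ln\ell-6-\frac{2\ell^2}L\Big).\tag{18}$$

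*Proof:* We may assume that the bracket is positive, since otherwise a point mass will do. Put

$$k:=\Big\lceil\frac{(n-1)\ell}L\Big\rceil,\qquad A:=\frac K{14\sqrt\ell},\qquad\alpha:=\frac1{2A},\qquad X:=\ln\frac A{\ell^2}=\ell-\frac52\ln\ell-\ln14 .$$

Then $0<X\le\ell$, $\alpha\le1/2$ and $1\le k\le(n-1)/2$. Also $\sigma^2k\le1+2\ell\le3\ell$, so that

$$\frac\alpha{4\sqrt k}=\frac{14\sqrt\ell}{8\sigma\sqrt k}\,\Gamma\ge\Gamma.\tag{19}$$

*The distribution.* Fix a unit vector $\mathbf e_0$. Split its orthogonal complement into $k$ orthogonal blocks whose dimensions $b_j$ differ by at most one. Then $1\le b_j-1\le L/\ell$. By Lemma 14, block $j$ contains a set $C_j$ of $M_j:=\lceil A^{(b_j-1)/2}\rceil\le2e^{L/2}$ unit vectors with pairwise inner products at most $1-\alpha$.

Let $t_j:=(b_j-1)X/2\le L/2$. Give each point $k^{-1/2}\mathbf e_0-\mathbf c$ with $\mathbf c\in C_j$ the mass $p_j:=t_j/(m+t_j)$. The total mass used is at most

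$$2e^{L/2}\,\frac{n\ell}{2m}=\ell e^{1-L/2}\le1,$$

and the remainder is placed on $\mathbf e_0$. The teacher $\mathbf e_0$ has normalised margin at least $1/\sqrt{2k}\ge\Gamma$.

*Unseen points.* The number of points of block $j$ missing from the sample has mean

$$M_j(1+t_j/m)^{-m}\ge M_je^{-t_j}\ge\ell^{\,b_j-1}\ge\ell .$$

Its variance is at most its mean, because $(1-2p_j)^m\le(1-p_j)^{2m}$. By Chebyshev's inequality, block $j$ is seen completely with probability at most $1/\ell$. Let $J$ be the set of blocks containing an unseen point. By Markov's inequality, with probability at least $1/2$,

$$\sum_{j\in J}p_j\ge(1-2/\ell)\sum_{j=1}^kp_j .$$

*The classifier.* For $j\in J$ choose $\mathbf c_j\in C_j$ belonging to an unseen point, and let $\mathbf c_j=\mathbf 0$ for $j\notin J$. Put $\mathbf v:=(1-\alpha/2)\mathbf e_0+k^{-1/2}\sum_j\mathbf c_j$ and $\mathbf w:=\mathbf v/\|\mathbf v\|$. For $\mathbf c\in C_j$,

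$$\langle\mathbf v,k^{-1/2}\mathbf e_0-\mathbf c\rangle=k^{-1/2}\big(1-\alpha/2-\langle\mathbf c_j,\mathbf c\rangle\big).$$

This is negative for $\mathbf c=\mathbf c_j$. At every other support point, including $\mathbf e_0$, the inner product with $\mathbf v$ is at least $\alpha/(2\sqrt k)$. All the vectors involved have norm at most $\sqrt2$, so (19) gives $\Gamma_{\boldsymbol z}(\mathbf w)\ge\Gamma$.

Since $L\ell\le L^2/4\le e^{L-1}\le m$, we have $t_j/m\le1/\ell$ and hence $p_j\ge(1-1/\ell)t_j/m$. Moreover $\sum_j(b_j-1)=n-1-k\ge(n-2)(1-2\ell/L)$. Therefore

$$R[\mathbf w]=\sum_{j\in J}p_j\ge\Big(1-\frac3\ell-\frac{2\ell}L\Big)\frac{(n-2)X}{2m}\ge\frac{n-2}{2m}\Big(X-3-\frac{2\ell^2}L\Big),$$

which implies (18). ∎

**Corollary 9.** *Consider any sequence of parameters with $m>n\ge3$ and $\delta<1/2$ along which $K=\sigma/\Gamma\to\infty$, $\ln K=o(L)$ and $\ln(1/\delta)=o(n\ln K)$. The dimension may be fixed or may grow. Then*

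$$\varepsilon^*(m,n,\Gamma,\delta)=(1+o(1))\,\frac{n-2}{2m}\,\ln K .$$

*Proof:* The right-hand side of (16) increases with $K$, so it bounds $\varepsilon^*$. Along the sequence $\Delta=o(n\ln K)$, and hence the second and third terms in its bracket are $o(n\ln K)$. Also $n\le3(n-2)$ and $m/n\to\infty$. This gives the upper estimate. The lower estimate is Theorem 8. ∎

The table compares the earlier bounds with (16) in this regime.

| Bound | Lower estimate of $m$ times the bound | Asymptotic ratio to (16) |
|---|---|---|
| Herbrich–Graepel (1) | $4(n+1)\ln(1/\Gamma)$ | at least $8$ |
| Covering (4) | $n\ln(1/\Gamma)$ | at least $2$ |
| VC (2) | $c\,nL$ | tends to infinity |
| Larsen–Schalburg (3) | $c\,nK^2(L-2\ln K)/(2L)$ | tends to infinity |

The first two ratios can also be unbounded. For $\Gamma=n^{-1/2}$, $m=n^2$ and fixed $\delta<1/2$, all four earlier bounds are of order $n\ln n/m$, whereas $\varepsilon^*=(\tfrac14+o(1))\,n\ln\ln n/m$.

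### B. The Second-Order Term

The bracket in (16) contains a term of order $n\ln\ln K$. Such a term is necessary, much as in the theory of maximal spacings [22].

**Theorem 10.** *Fix $n\ge3$ and $\delta<1/2$, and write $\ell=\ln(1/\Gamma)$. There is a constant $C=C(n,\delta)$ such that, for every sufficiently small $\Gamma$ and all $m\ge m_0(n,\Gamma,\delta)$,*

$$\frac{n-2}2\ln\ell-C\ \le\ m\,\varepsilon^*(m,n,\Gamma,\delta)-\frac{n-2}2\,\ell\ \le\ \frac{n+4}2\ln\ell+C .$$

*Proof:* For large $m$ we have $\sigma=1$, and the upper estimate follows from (16).

*The distribution.* Let $k=n-2$. An integer $q\ge1$ and a number $\beta>0$ will be chosen below. Put $T=(k+1)q$ and $\rho=\sqrt{\beta T}$, and assume $\rho\sqrt k\le1$. Let $\mathbf d_1,\dots,\mathbf d_k$ be the standard basis of $\mathbb R^k$, and let $\mathbf d_0=-\sum_{i\ge1}\mathbf d_i$. Call the points of $[0,1]^k\cap6\rho\sqrt k\,\mathbb Z^k$ *centres*. There are at least $(6\rho\sqrt k)^{-k}$ of them.

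For each centre $\mathbf c$, each $0\le i\le k$ and each $1\le l\le T+1$, put mass $1/m$ on

$$\mathbf x_{\mathbf c,i,l}:=\Big(\rho\mathbf d_i-\mathbf c,\ \ 1,\ \ \tfrac12\|\mathbf c\|^2-\rho\langle\mathbf d_i,\mathbf c\rangle+\beta(l-q-\tfrac12)\Big)\in\mathbb R^k\times\mathbb R\times\mathbb R .$$

These points are distinct, and for large $m$ their total mass is below one. The remaining mass goes to $(\mathbf 0,1,1)$. The teacher $(\mathbf 0,1,0)$ has inner product $1$ with every support point.

*The classifiers.* Take a centre $\mathbf c$ and non-negative integers $q_0,\dots,q_k$ with sum $T$. Put

$$\mathbf y:=\mathbf c+\frac\beta\rho\sum_{i=1}^k(q-q_i)\mathbf d_i,\qquad\mathbf v:=\big(\mathbf y,\ \langle\mathbf c,\mathbf y\rangle-\tfrac12\|\mathbf c\|^2,\ 1\big).$$

Then $\|\mathbf y-\mathbf c\|\le\rho\sqrt k$, and $\rho\langle\mathbf d_i,\mathbf y-\mathbf c\rangle=\beta(q-q_i)$ for all $0\le i\le k$. For any centre $\mathbf c'$ we obtain

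$$\langle\mathbf v,\mathbf x_{\mathbf c',i,l}\rangle=\tfrac12\|\mathbf c-\mathbf c'\|^2+\langle\mathbf c-\mathbf c',\mathbf y-\mathbf c+\rho\mathbf d_i\rangle+\beta(l-q_i-\tfrac12).$$

For $\mathbf c'=\mathbf c$ this is negative if $l\le q_i$, and at least $\beta/2$ otherwise. For $\mathbf c'\ne\mathbf c$ it is at least $\|\mathbf c-\mathbf c'\|^2/6-\rho^2\ge5\rho^2\ge\beta/2$. The inner product of $\mathbf v$ with $(\mathbf 0,1,1)$ is at least $1-\|\mathbf y-\mathbf c\|^2/2\ge1/2\ge\beta/2$.

Because $\rho\sqrt k\le1$, the product of $\|\mathbf v\|$ and the norm of any support point is at most a constant $B_n$ depending only on $n$. Choose $\beta=2B_n\Gamma$. If the $T$ points $\mathbf x_{\mathbf c,i,l}$ with $l\le q_i$ are all unseen, then $\mathbf v/\|\mathbf v\|$ has normalised margin at least $\Gamma$ and error $T/m$.

*The probability.* As $m\to\infty$, the indicators that the finitely many points $\mathbf x_{\mathbf c,i,l}$ are unseen converge jointly to independent Bernoulli variables of mean $1/e$. For a fixed centre and tuple $(q_i)$, consider the event that for each $i$ the smallest observed index $l$ is $q_i+1$. Its limiting probability is $e^{-T}(1-1/e)^{k+1}$. There are $\binom{T+k}k\ge T^k/k!$ tuples, and their events are disjoint. Different centres are independent in the limit. Hence the limiting probability that none of these events occurs is at most

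$$\exp\big(-c_n(T/\Gamma)^{k/2}e^{-T}\big)$$

for some $c_n>0$ depending only on $n$.

Choose $C'$ with $c_n2^{-k}e^{C'}\ge1$. Let $T$ be the largest multiple of $k+1$ not exceeding $\frac k2(\ell+\ln\ell)-C'$. For small $\Gamma$ we have $T\ge\ell/4$ and $\rho\sqrt k\le1$, and the last display is at most $1/e<1/2$. Thus $\varepsilon^*\ge T/m$ for all large $m$. ∎

## VI. Discussion and Conclusion

The origin of the factor one half can be read off from Lemmata 4 and 6. In the coordinate $\mathbf u=\nabla F(\mathbf v)$, the relevant classifiers occupy a region of mean radius of order $a/\gamma+N\sigma$. Moving a distance $r$ in this coordinate costs only $r^2/(4a)$ in the exponent, so one classifier accounts for a ball of radius of order $\sqrt{an}$. With the best choice of $a$, the ratio of these radii is of order $\sqrt{\kappa\Lambda}$. The same comparison in the original coordinates, carried out in Lemma 11, gives a ratio of order $\kappa$.

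The prior depends on both the sample and the unknown distribution, but it is used only in the proof. The bound (16) is computed from $m$, $n$, $\delta$ and the normalised margin alone. It does not increase with that margin, so it remains compatible with the recommendation of [10] to normalise feature vectors before maximising the margin.

Corollary 9 leaves two boundary regimes open. If $\sigma/\Gamma$ stays bounded, the first term of (16) no longer dominates, and for $\Gamma$ much larger than $\sigma$ the dimension-free bound (3) is the better one. If $\ln K$ is comparable to $\ln(m/n)$, the bound (16) has the same order as the VC bound, and we do not determine the optimal constant.

## Appendix

We use two standard facts about a point $\boldsymbol\theta$ distributed uniformly on the unit sphere of $\mathbb R^n$.

The first is the cap estimate $\mathbf P(\theta_1>s)\le e^{-ns^2/2}$ for $s\ge0$ [23, Lemma 2.2]. It implies

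$$\mathbf P(\theta_1>\sigma)\le\frac n{em},\qquad\mathbf E(\theta_1-\sigma)_+\le\frac{\sigma n}{2em}.\tag{20}$$

Indeed, both left-hand sides vanish if $\sigma=1$. Otherwise $n\sigma^2/2=L$, and $\int_\sigma^\infty e^{-ns^2/2}ds\le e^{-L}/(n\sigma)\le\sigma e^{-L}/2$. The first inequality in (20) holds a fortiori for a uniform point of the unit ball.

The second is Urysohn's inequality [24, Chapter 1]. Applied to the convex hull of a compact set $S\subset\mathbb R^n$, it gives $\operatorname{vol}(S)\le\omega_n\big(\mathbf E\max_{\mathbf s\in S}\langle\boldsymbol\theta,\mathbf s\rangle\big)^n$.

### A Coarse Margin Bound

The next lemma is the usual PAC-Bayesian perturbation argument [6], [7], [25], with balls in place of Gaussians. Its bound enters (16) only inside a logarithm.

**Lemma 11.** *In the notation of (6), with probability at least $1-\eta$, every $\mathbf v$ with $\|\mathbf v\|\le3/\gamma$ and $\min_i\langle\mathbf v,\boldsymbol\xi_i\rangle\ge3$ satisfies $m\,\mathbf P(\langle\mathbf v,\boldsymbol\xi\rangle<2)\le1.2\,n(\Lambda-2)$.*

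*Proof:* Let $c=1-e^{-2}$, $r=1/(2\sigma)$ and

$$f(\mathbf u):=c\,m\,\mathbf P(\langle\mathbf u,\boldsymbol\xi\rangle<5/2)-2\sum_{i=1}^m\mathbf I_{\langle\mathbf u,\boldsymbol\xi_i\rangle<5/2}.$$

For each $\mathbf u$ we have $\mathbf E\,e^{f(\mathbf u)}\le1$, since $1-ct\le e^{-ct}$. With probability at least $1-\eta$, the average of $e^f$ over the centred ball of radius $3/\gamma+r$ is therefore at most $1/\eta$.

The ball of radius $r$ around $\mathbf v$ lies in that ball and occupies a fraction $(1+6\kappa)^{-n}\ge(7\kappa)^{-n}$ of it. By Jensen's inequality, the average of $f$ over the small ball is at most $n\ln(7\kappa)+\ln(1/\eta)$.

Let $\mathbf u$ be uniform in the small ball. By (20), for every unit vector $\boldsymbol\xi$, each of the events $\pm\langle\mathbf u-\mathbf v,\boldsymbol\xi\rangle>1/2$ has probability at most $n/(em)$. The average of $f$ is thus at least $c\,m\,\mathbf P(\langle\mathbf v,\boldsymbol\xi\rangle<2)-3n/e$. The claim follows because $1/c<1.2$ and $(\ln7+3/e)/c<3.6$. ∎

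### Expected Determinants

The identity behind the following estimate is classical [26].

**Lemma 12.** *Let $\mathbf M$ be positive definite, and let $\mathbf y_1,\dots,\mathbf y_m$ be i.i.d. vectors with finite $\boldsymbol\Sigma=\mathbf E\,\mathbf y_1\mathbf y_1^\top$. Then*

$$\mathbf E\det\Big(\mathbf M+\sum_i\mathbf y_i\mathbf y_i^\top\Big)\le\det(\mathbf M+m\boldsymbol\Sigma).$$

*Proof:* Replacing $\mathbf y_i$ by $\mathbf M^{-1/2}\mathbf y_i$, we may assume $\mathbf M=\mathrm{Id}$. Let $\mathbf Y$ have rows $\mathbf y_i^\top$. Expansion into principal minors and the Cauchy–Binet formula give

$$\det(\mathrm{Id}+\mathbf Y^\top\mathbf Y)=\sum_{|I|=|J|}(\det\mathbf Y_{I,J})^2 ,$$

where $I$ ranges over sets of rows and $J$ over sets of columns. If $|I|=|J|=k$, Leibniz' formula and the independence of the rows give $\mathbf E(\det\mathbf Y_{I,J})^2=k!\det\boldsymbol\Sigma_{J,J}$. Since $\binom mkk!\le m^k$, the expectation of the sum is at most $\sum_Jm^{|J|}\det\boldsymbol\Sigma_{J,J}=\det(\mathrm{Id}+m\boldsymbol\Sigma)$. ∎

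### The Volume of the Gradient Image

**Lemma 13.** *The set $S=\{a\mathbf v+3\nabla G(\mathbf v):\mathbf v\in\Omega\}$ has volume at most $\sqrt e\,\omega_n(6.5N\sigma)^n$.*

*Proof:* We may assume that $\Omega$ is non-empty. We have $\nabla G(\mathbf v)=-m\,\mathbf E[\psi(\langle\mathbf v,\boldsymbol\xi\rangle)\boldsymbol\xi]$. Since $0\le\psi\le\pi/2$, we also have $\psi\cdot t\le\psi\cdot\sigma+\frac\pi2(t-\sigma)_+$ for every real $t$. By (8), for every unit vector $\boldsymbol\theta$,

$$\max_{\mathbf s\in S}\langle\boldsymbol\theta,\mathbf s\rangle\le\Big(3.5+\frac3n\Big)N\sigma+3\sigma(N-n)+\frac{3\pi}2\,m\,\mathbf E_{\boldsymbol\xi}\big(-\langle\boldsymbol\theta,\boldsymbol\xi\rangle-\sigma\big)_+ .$$

By (20), the mean of the last term over $\boldsymbol\theta$ is at most $3\pi\sigma n/(4e)\le3\sigma n$. The mean of the left-hand side is therefore at most $(6.5+3/n)N\sigma\le6.5N\sigma\,e^{1/(2n)}$. Urysohn's inequality completes the proof. ∎

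### Spherical Codes

This is the standard greedy bound.

**Lemma 14.** *For $b\ge2$ and $0<\alpha\le1/2$, there are at least $(2\alpha)^{-(b-1)/2}$ unit vectors in $\mathbb R^b$ with pairwise inner products at most $1-\alpha$.*

*Proof:* Take a maximal such set. The caps $\{\boldsymbol\theta:\langle\mathbf c,\boldsymbol\theta\rangle>1-\alpha\}$ around its elements $\mathbf c$ cover the sphere. On such a cap, $Y:=1-\langle\mathbf c,\boldsymbol\theta\rangle^2\le2\alpha$. For $\boldsymbol\theta$ uniform on the sphere, $Y$ has density proportional to $y^{(b-3)/2}(1-y)^{-1/2}$ on $(0,1)$. Substituting $y=2\alpha y'$ shows that $\mathbf P(Y\le2\alpha)\le(2\alpha)^{(b-1)/2}$. The number of caps is at least the reciprocal of this value. ∎

## References

[1] V. N. Vapnik and A. Y. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and its Applications*, vol. 16, 1971.

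[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *Journal of the ACM*, vol. 36, 1989.

[3] A. Kontorovich and K. G. Larsen, "A fine-grained understanding of uniform convergence for halfspaces," arXiv:2605.06004, 2026.

[4] J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, and M. Anthony, "Structural risk minimization over data-dependent hierarchies," *IEEE Transactions on Information Theory*, vol. 44, 1998.

[5] D. McAllester, "Some PAC-Bayesian theorems," *Machine Learning*, vol. 37, 1999.

[6] J. Langford and J. Shawe-Taylor, "PAC-Bayes & margins," in *Advances in Neural Information Processing Systems 15*, 2002.

[7] D. McAllester, "Simplified PAC-Bayesian margin bounds," in *Proc. COLT*, 2003.

[8] A. Grønlund, L. Kamma, and K. G. Larsen, "Near-tight margin-based generalization bounds for support vector machines," in *Proc. ICML*, 2020.

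[9] K. G. Larsen and N. Schalburg, "Tight generalization bounds for large-margin halfspaces," in *Advances in Neural Information Processing Systems*, 2025. arXiv:2502.13692.

[10] R. Herbrich and T. Graepel, "A PAC-Bayesian margin bound for linear classifiers," *IEEE Transactions on Information Theory*, vol. 48, 2002.

[11] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," in *Proc. COLT*, 2020.

[12] S. Hanneke and A. Kontorovich, "Sharp margin-based generalization bounds for realizable SVM," arXiv:2609.17845, 2026.

[13] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, 1974.

[14] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Mathematical Journal*, vol. 16, 1975.

[15] S. Arya, G. D. da Fonseca, and D. M. Mount, "Economical convex coverings and applications," arXiv:2303.08349, 2023.

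[16] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, 1962.

[17] I. M. Skovgaard, "On the density of minimum contrast estimators," *Annals of Statistics*, vol. 18, 1990.

[18] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *Journal of Machine Learning Research*, vol. 12, 2011.

[19] O. Rivasplata, I. Kuzborskij, C. Szepesvári, and J. Shawe-Taylor, "PAC-Bayes analysis beyond the usual bounds," arXiv:2006.13057, 2020.

[20] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[21] N. Zhivotovskiy and S. Hanneke, "Localization of VC classes: Beyond local Rademacher complexities," *Theoretical Computer Science*, vol. 742, 2018.

[22] S. Janson, "Maximal spacings in several dimensions," *Annals of Probability*, vol. 15, 1987.

[23] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge University Press, 1997.

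[24] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[25] O. Catoni, *PAC-Bayesian Supervised Classification*. IMS Lecture Notes–Monograph Series, vol. 56, 2007.

[26] H. R. van der Vaart, "A note on Wilks' internal scatter," *Annals of Mathematical Statistics*, vol. 36, 1965.
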